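# Sample Size for Recovering the Landscape of Stochastic Optimization Problems with Probabilistic Criteria and Quasi-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability maximization and quantile minimization are studied on a compact convex subset of $\mathbb R^n$. The loss is lower semi-continuous and quasi-convex in the strategy, or is a minimum of $k$ such functions. The distribution is arbitrary. For $n\ge2$, no sample size guarantees that the sample probability function is uniformly close to the true one. We prove that the two functions nevertheless agree up to a continuous deformation of the strategy set. At a fixed loss level and confidence, $O(n\varepsilon^{-2}\ln(2k/\varepsilon))$ observations make their upper level sets $\varepsilon$-interleaved up to homotopy. Their deep local maxima and persistent homology then agree to within $O(\varepsilon)$. For each $n\ge2$ and large sample size $N$, the resulting error order $\sqrt{n\ln N/N}$ is optimal. When the probability function is Lipschitz continuous, we obtain a sample size for which all sample solutions are $\varepsilon$-optimal, and we show that an earlier estimate of this kind fails for general losses. An exponential bound is also proved for quantile minimization, assuming a Lipschitz continuous quantile function and linear growth of the distribution functions near the quantile.

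**Keywords:** Stochastic optimization · Sample approximation · Probability function · Quantile function · Local optima · Persistent homology

## 1 Introduction

Probability and quantile criteria describe decisions whose losses must stay acceptable with high reliability [1]. The sample average approximation (SAA) replaces the distribution in such a problem by an empirical one, which leads to mixed integer programs [2]. Both the true and the sample problem can have many local optima, even for a convex loss. It therefore matters whether a sample reproduces the whole *landscape* of the criterion: its local optima, the passes between them, and the shape of its level sets.

Hypo-convergence of sample probability functions is established in [3]. Ivanov and Zhenevskaya [4] give sample sizes for finite strategy sets. They also state an estimate for bounded sets that assumes only Lipschitz continuity of the probability function. They ask for exponential bounds in quantile minimization and for a treatment of that problem on bounded sets. Related estimates for probabilistic constraints appear in [5]. Rates for nonsmooth problems are commonly derived from uniform convergence [6, 7].

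For convex losses, the scenario approach [8, 9] avoids uniform convergence. It uses the fact that the solution of a convex program is determined by at most $n$ constraints, and it certifies such solutions individually. The landscape of an empirical risk is studied in [10] for smooth losses, through uniform convergence of derivatives. In [11], a topological law of large numbers is proved for regions covered by many balls of a common radius, with a shift allowed in the radius as well as in the coverage level. These results do not compare the landscapes of the sample and true probability functions for a general convex loss.

This paper makes that comparison. Let $P$ and $P^{(N)}$ be the two functions, for a lower semi-continuous quasi-convex loss on a compact convex set $U\subset\mathbb R^n$. Theorem 1 shows that, with probability at least $\beta$, a sample of size
$$N=O\bigl(\varepsilon^{-2}(n\ln(2/\varepsilon)-\ln(1-\beta))\bigr)$$
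admits a **continuous** map $h:U\to U$ such that
$$P(h(u))\ge P^{(N)}(u)-\varepsilon,\qquad P^{(N)}(h(u))\ge P(u)-\varepsilon\qquad\text{for all }u\in U.$$
On the segment from $u$ to $h(u)$, the function $P^{(N)}$ never falls below its initial value, and $P$ loses at most $\varepsilon^2/4$. This bounds the persistent homotopy type distance of [12] between the two functions, although their uniform distance can be $1/2$. No smoothness, density, margin or Vapnik–Chervonenkis condition is needed. Theorem 2 shows that the rate, including its logarithm, is optimal for $n\ge2$ and large $N$. Theorems 3 and 4 apply the result to the questions of [4].

The proof rests on a continuous version of the reduction to $n$ constraints (Lemma 2). Its sweeping idea comes from Wegner's collapsing of nerves of convex sets [13]; see also [14]. We combine it with symmetrization [6] and with repeated halving of a sample, as in [15].

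## 2 Statement

Let $X$ be a random element whose law is a complete probability measure $\mathbf P$ on a space $\mathcal X$. Let $U\subset\mathbb R^n$ be a compact convex set with more than one point. The following assumption is in force throughout, except in Example 2.

**Assumption 1.** *The loss is $\Phi(u,x)=\min_{1\le l\le k}\Phi_l(u,x)$. Each $\Phi_l:U\times\mathcal X\to\mathbb R$ is jointly measurable, and is lower semi-continuous and quasi-convex in $u$.*

The case $k>1$ covers, for instance, a second-stage choice among $k$ alternatives. The sets
$$C_{l,\varphi}(x)=\{u\in U:\Phi_l(u,x)\le\varphi\}$$
are compact and convex, possibly empty. The $\Phi_l$ are normal integrands. Hence the distance from a fixed point to such a set is measurable, and so is the event that finitely many such sets have a common point in a given compact set [16, Chap. 14].

The probability function, its complement and the quantile function are
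$$P_\varphi(u)=\mathbf P\{\Phi(u,X)\le\varphi\},\qquad Q_\varphi=1-P_\varphi,\qquad \varphi_\alpha(u)=\min\{\varphi:P_\varphi(u)\ge\alpha\},$$
where $\alpha\in(0,1)$. The function $P_\varphi$ is upper semi-continuous. The optimization problems are
$$\alpha^*=\max_{u\in U}P_\varphi(u),\qquad \varphi^*=\min_{u\in U}\varphi_\alpha(u).$$
Their sets of $\varepsilon$-optimal strategies are denoted by $U^\varepsilon_\varphi$ and $V^\varepsilon_\alpha$.

To localize the estimates, we fix a family of $J$ nonempty compact convex subsets of $U$, called *cells*. The family contains $U$ and is closed under nonempty intersections. The basic choice is the single cell $U$. The smallest cell containing $u$ is written $K(u)$. A *cell map* is a continuous map $U\to U$ that sends each cell into itself.

## 3 Sample Approximation

Let $X_1,X_2,\ldots$ be independent copies of $X$, of which the first $N$ are observed. Replacing $\mathbf P$ by the empirical measure of these observations defines $P_\varphi^{(N)}$, $Q_\varphi^{(N)}$ and $\varphi_\alpha^{(N)}$. The solution sets of the sample problems are
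$$\hat U_\varphi^{(N)}=\operatorname{Arg\,max}_{u\in U}P_\varphi^{(N)}(u),\qquad \hat V_\alpha^{(N)}=\operatorname{Arg\,min}_{u\in U}\varphi_\alpha^{(N)}(u).$$
An assertion holds "with probability at least $\beta$" if it is true on a measurable event of at least that probability.

For a fixed $\varphi$, put
$$S(\alpha)=\{u:P_\varphi(u)\ge\alpha\},\qquad S_N(\alpha)=\{u:P_\varphi^{(N)}(u)\ge\alpha\},\qquad\alpha\in\mathbb R.$$
Let $H_p$ be singular homology over a field. Following [17], the two families are *$\varepsilon$-interleaved in degree $p$* if there are linear maps
$$H_p(S_N(\alpha))\to H_p(S(\alpha-\varepsilon)),\qquad H_p(S(\alpha))\to H_p(S_N(\alpha-\varepsilon)),\qquad\alpha\in\mathbb R,$$
that commute with the maps induced by inclusions, and whose compositions in either order are induced by inclusions.

For $\gamma\ge0$, call $u$ a *$\gamma$-deep local maximizer* of a function $F$ if $F\le F(u)$ on the connected component of $u$ in $\{F\ge F(u)-\gamma\}$. To improve on such a point, one must first lose more than $\gamma$.

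Two examples show what cannot be expected.

*Example 1 (no uniform convergence).* Let $U$ be a regular $m$-gon. Cut off each vertex $v$ by an open half-plane, so that the resulting caps $U_v\subset U$ are disjoint. Let $X$ be a uniformly random set of vertices, and put
$$C(X)=U\setminus\bigcup_{v\in X}U_v,\qquad \Phi(u,X)=\operatorname{dist}(u,C(X)).$$
This loss is convex and 1-Lipschitz in $u$, and $P_0=1/2$ at every vertex. With probability $1-(1-2^{-N})^m$, some vertex has $P_0^{(N)}=0$. For any $N$, this probability tends to one as $m\to\infty$.

*Example 2 (a Lipschitz probability function is not enough).* Let $U=[0,1]$ and let $X$ be uniform on $[0,1]$. Given $N$, take a continuous curve $g:U\to[0,1]^N$ that maps $[0,1/2]$ onto the cube. Put
$$\Phi(u,x)=\min\bigl\{\max(x-u/2,0),\ |x-g_1(u)|,\ \ldots,\ |x-g_N(u)|\bigr\}.$$
The loss is continuous, and $P_0(u)=u/2$. For every sample there is $u\le1/2$ with $P_0^{(N)}(u)=1$. Thus $\hat U_0^{(N)}\not\subset U_0^\varepsilon$ for all $\varepsilon<1/4$. The dimension, diameter and Lipschitz constant do not depend on $N$, so Theorem 2 of [4] is false as stated. Its proof applies to maximization over a finite net of $U$, but not over $U$ itself.

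## 4 Estimation of the Sample Size for Probability Maximization

### 4.1 Case of a Finite Family of Convex Sets

This subsection is deterministic. We begin with a standard gluing device.

**Lemma 1.** *Let finitely many closed sets $A\subset U$ be given, each paired with a convex set $A'\subset U$. For each $a\in U$, let $V_a$ be a neighborhood of $a$ in $U$, and let $y(a)\in U$ belong to $A'$ whenever $a\in A$. Then there are a finite set $Y\subset U$ and a continuous map $T:U\to U$ such that $T(A)\subset A'$ for all $A$, and*
$$T(u)\in\operatorname{conv}\{y(a):a\in Y,\ u\in V_a\}\qquad\text{for all }u\in U.$$

*Proof.* Shrink each $V_a$ to an open neighborhood that meets only those sets $A$ which contain $a$. Choose a finite subcover, indexed by $Y$, and a subordinate partition of unity $\theta_a$. Put $T(u)=\sum_{a\in Y}\theta_a(u)y(a)$. If $u\in A$ and $\theta_a(u)>0$, then $a\in A$, so $y(a)\in A'$. Hence $T(u)\in A'$. ∎

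Let $C=(C_i)_{i\in I}$ be a finite family of compact convex subsets of $U$. Write
$$C_B=U\cap\bigcap_{i\in B}C_i,\qquad \sigma_C(u)=\{i:u\in C_i\}.$$
The *nerve* of $C$ is the set of pairs $(K,B)$, where $K$ is a cell, $B\subset I$ and $K\cap C_B\ne\emptyset$.

Suppose that $C$ and $C'$ have the same nerve. Choose $y(a)\in K(a)\cap C'_{\sigma_C(a)}$ in Lemma 1. This gives a cell map $T$ with
$$\sigma_C(u)\subset\sigma_{C'}(T(u))\qquad\text{for all }u.\tag{1}$$

A family $\mathcal F$ of subsets of $I$ is *admissible* for a nerve if every $C$ with this nerve has a cell map $f$ with the following property:
$$\text{for each }u\in U\text{ there is }F\in\mathcal F\text{ such that }\ \sigma_C(u)\subset F\subset\sigma_C(f(u)).\tag{2}$$
In particular, $f$ sends every $C_i$ into itself. The sets $\sigma_C(u)$ can take all $2^{|I|}$ values. The next lemma shows that polynomially many sets $F$ are enough.

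**Lemma 2.** *If $|I|=M\ge n$, then every nerve has an admissible family with at most $J(2eM/n)^n$ members.*

*Proof.* Fix one family $C^0$ with the given nerve, and put
$$C'_i=\{u\in U:\operatorname{dist}(u,C_i^0)\le r_i\}.$$
By compactness, $C'$ has the same nerve whenever all the radii lie in a small enough interval $(0,\rho)$.

For $(K,B)$ in the nerve, let $z(K,B)$ be the unique point of least Euclidean norm in $K\cap C'_B$. Put
$$Z=\{z(K,B):|B|\le n\},\qquad\text{so that}\qquad |Z|\le J(eM/n)^n.$$

Every point $z=z(K,B)$ belongs to $Z$, whatever the size of $B$. Indeed, the convex sets $K\cap\{v:|v|<|z|\}$ and $C'_i$, $i\in B$, have no common point. By Helly's theorem, some $n+1$ or fewer of them have no common point. The first set must be among these, because all the others contain $z$. Thus $z=z(K,B')$ for some $B'\subset B$ with $|B'|\le n$.

We choose the radii so that
$$\operatorname{dist}(z(K,B),C_j^0)\ne r_j\qquad\text{whenever }|B|\le n\text{ and }j\notin B.\tag{3}$$
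The left side is a Borel function of $(r_i)_{i\in B}$ alone. Hence each of these finitely many conditions fails only on a set of radii of Lebesgue measure zero, and the choice is possible.

By (3), each $z\in Z$ has an open neighborhood $O_z$ in $U$ on which membership in all but at most $n$ of the sets $C'_j$ is constant. Put
$$O=\bigcup_{z\in Z}O_z,\qquad \mathcal F=\{\sigma_{C'}(u):u\in O\}.$$
Then $|\mathcal F|\le2^n|Z|$, which is the required bound.

For $a\in U$, let $y(a)=z(K(a),\sigma_{C'}(a))$. If $y(a)=a$, then $a\in Z$, and we set $V_a=O_a$. Otherwise $|y(a)|<|a|$, and we set $V_a=\{u\in U:|u|>|y(a)|\}$. Apply Lemma 1 to the cells and the sets $C'_i$, each paired with itself. We obtain a cell map $T$ that sends every $C'_i$ into itself.

A point $u\notin O$ lies only in neighborhoods of the second kind, so $|T(u)|<|u|$. On the compact set $U\setminus O$, the difference $|u|-|T(u)|$ is bounded away from zero. Hence there is an integer $p$ such that, for every $u$, one of the points $u,T(u),\ldots,T^p(u)$ lies in $O$. The sets $\sigma_{C'}(T^j(u))$ increase with $j$. Therefore $T^p$ satisfies (2) for $C'$.

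Finally, let $C$ be any family with the given nerve. Take maps $T_1$ from $C$ to $C'$ and $T_2$ from $C'$ to $C$ as in (1). Then $f=T_2\circ T^p\circ T_1$ satisfies (2) for $C$. ∎

### 4.2 Case of an Arbitrary Distribution

Fix a nonempty finite set $\Lambda$ of loss levels. Let $\lambda=(l,\varphi)$ range over $\{1,\ldots,k\}\times\Lambda$, and put $\kappa=k|\Lambda|$. For sets $F,F'$ of pairs $(i,\lambda)$ and for $\varphi\in\Lambda$, define
$$a_m(F,\varphi)=\Bigl(\tfrac1m\,\#\{i\le m:\ (i,(l,\varphi))\notin F\text{ for all }l\}\Bigr)^{1/2},$$
$$b_m(F,F')=\Bigl(\tfrac1m\,\#\{i\le m:\ (i,\lambda)\in F\setminus F'\text{ for some }\lambda\}\Bigr)^{1/2}.$$
Both depend only on the pairs with $i\le m$. The first is nonincreasing in $F$. The second is nondecreasing in $F$ and nonincreasing in $F'$.

**Lemma 3.** *Let $m\ge n$, $t>0$ and $R=J(4e\kappa m/n)^n$. With probability at least $1-4R^2e^{-t}$, the nerve of the sets $C_\lambda(X_i)$, $i\le2m$, has an admissible family $\mathcal F$ such that, for all $F,F'\in\mathcal F$ and $\varphi\in\Lambda$,*
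$$|a_{2m}(F,\varphi)-a_m(F,\varphi)|\le\sqrt{t/m},\qquad |b_{2m}(F,F')-b_m(F,F')|\le\sqrt{t/m}.$$

*Proof.* The event depends only on the nerve, which takes finitely many values, so it is measurable. Fix the $2m$ observations and an admissible family with at most $R$ members. For each $i\le m$ independently, interchange the indices $i$ and $i+m$ with probability $1/2$. The relabeled family is admissible for the relabeled sample.

Each inequality concerns fixed marks $e_1,\ldots,e_{2m}\in\{0,1\}$. Let $p$ be their mean, and let $p'$ be the mean of the first $m$ marks after the interchanges. Then
$$p'-p=\frac1{2m}\sum_{i=1}^m\pm(e_i-e_{i+m}),\qquad \sum_{i=1}^m(e_i-e_{i+m})^2\le2mp,$$
with independent fair signs. By Hoeffding's inequality, $|p'-p|\le\sqrt{tp/m}$ with probability at least $1-2e^{-t}$. This implies $|\sqrt{p'}-\sqrt p|\le\sqrt{t/m}$.

There are at most $|\Lambda|R+R^2\le2R^2$ inequalities. The interchanges preserve the distribution of the sample, so averaging over the observations completes the proof. ∎

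For $\delta,\beta\in(0,1)$, put
$$N_0(\delta,\kappa,J)=\frac{200}{\delta^2}\Bigl(n\ln\frac{400\kappa}{\delta^2}+\ln J-\ln(1-\beta)\Bigr).$$

**Theorem 1.** *Let Assumption 1 hold and let $N\ge N_0(\delta,k|\Lambda|,J)$. With probability at least $\beta$, there is a cell map $h$ with the following properties for all $u\in U$.*

*(a) If $u\in C_\lambda(X_i)$ for some $\lambda$ and $i\le N$, then $h(u)\in C_\lambda(X_i)$.*

*(b) For the fixed sample, $\mathbf P\{x:\ u\in C_\lambda(x)\text{ and }h(u)\notin C_\lambda(x)\text{ for some }\lambda\}\le\delta^2$.*

*(c) For all $\varphi\in\Lambda$,*
$$\sqrt{Q_\varphi(h(u))}\le\sqrt{Q_\varphi^{(N)}(u)}+\delta,\qquad \sqrt{Q_\varphi^{(N)}(h(u))}\le\sqrt{Q_\varphi(u)}+\delta.$$

*Proof.* We compare the sample with auxiliary samples of sizes $N_j=2^jN$, and then compare a large auxiliary sample with the true distribution.

*Step 1: a good event.* Note that $N\ge n$. Put
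$$H=n\ln(2e\kappa N/n)+\ln J-\ln(1-\beta).$$
The inequality $\ln y\le y-1$ with $y=N\delta^2/(200n)$ gives
$$H\le\frac{\delta^2}{200}\bigl(N+N_0(\delta,\kappa,J)\bigr)\le\frac{N\delta^2}{100}.$$

For $j\ge1$, apply Lemma 3 with $m=N_{j-1}$, so that $R=R_j=J(2e\kappa N_j/n)^n$. Take
$$t_j=\ln\frac{4R_j^2\,2^j}{1-\beta},\qquad \delta_j=\sqrt{t_j/N_{j-1}}.$$
The event $E$ that the conclusion of Lemma 3 holds for all $j$ has probability at least $\beta$.

Since $n\ln2\le H/2$, we have $t_j\le2H+(3j+2)n\ln2\le(3+3j/2)H$. Let $w=2+\sqrt2$. Then $\sum_j2^{-(j-1)/2}=w$ and $\sum_jj2^{-(j-1)/2}=w^2$. The Cauchy–Schwarz inequality yields
$$\Delta:=\sum_{j\ge1}\delta_j\le w\sqrt{3+3w/2}\,\sqrt{H/N}<10\sqrt{H/N}\le\delta.$$
Choose $\eta>0$ so that $\Delta+\sqrt{(2n+4)\eta}\le\delta$.

By Fubini's theorem, the samples $(x_1,\ldots,x_N)$ for which $E$ has positive conditional probability form an event of probability at least $\beta$. Fix any such sample.

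*Step 2: reduction to finitely many events.* For each $a\in U$, choose $r_a>0$ so small that
$$G_a=\{x:\ 0<\operatorname{dist}(a,C_\lambda(x))<r_a\text{ for some }\lambda\}$$
has probability at most $\eta$. Apply Lemma 1 with $y(a)=a$ and $V_a=\{u\in U:|u-a|<r_a\}$. Use the cells and the sets $C_\lambda(x_i)$, $i\le N$, each paired with itself. We obtain a finite set $Y$ and a cell map $q$ that sends each of these sets into itself.

By Carathéodory's theorem, $q(u)$ lies in the convex hull of a set $W(u)$ of at most $n+1$ points $a\in Y$ with $u\in V_a$. Put $G(u)=\bigcup_{a\in W(u)}G_a$. Then
$$\begin{aligned}
W(u)\subset C_\lambda(x)&\ \Longrightarrow\ q(u)\in C_\lambda(x)&&\text{for all }x,\\
u\in C_\lambda(x)&\ \Longrightarrow\ W(u)\subset C_\lambda(x)&&\text{for }x\notin G(u).
\end{aligned}\tag{4}$$

Let $\mathcal A$ be the finite algebra generated by the events $G_a$ and $\{x:a\in C_\lambda(x)\}$, for $a\in Y$ and all $\lambda$. By the strong law of large numbers, we can continue the sample to a sequence $x_1,x_2,\ldots$ in $E$ along which all frequencies on $\mathcal A$ converge to the probabilities. Choose $s\ge2$ so that the empirical measure $\mu$ of $x_1,\ldots,x_{N_s}$ satisfies $|\mu-\mathbf P|\le\eta$ on $\mathcal A$. In particular,
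$$\mathbf P(G(u))\le(n+1)\eta,\qquad \mu(G(u))\le(n+2)\eta.\tag{5}$$

*Step 3: construction of $h$.* Let $\mathcal F_j$ be the admissible family that $E$ provides for the first $N_j$ observations. Let $f_j$ be a corresponding map from (2). Define
$$h=q\circ f_s\circ\cdots\circ f_2\circ f_1\circ f_2\circ\cdots\circ f_s\circ q.$$
Every factor is a cell map that sends each $C_\lambda(x_i)$, $i\le N$, into itself. This proves (a).

Fix $u$. Put $u_0=q(u)$, and let $u_1$ be the point to which the last $q$ is applied, so that $h(u)=q(u_1)$. Write $\sigma(v)=\{(i,\lambda):v\in C_\lambda(x_i)\}$, and let $F|_m$ be the part of $F$ with $i\le m$.

Property (2) supplies a set $F_j\in\mathcal F_j$ at the first application of $f_j$, and a set $F'_j\in\mathcal F_j$ at the second. Put $F'_1=F_1$. For $2\le j\le s$ we have
$$F_j|_{N_{j-1}}\subset F_{j-1},\qquad F'_{j-1}\subset F'_j,$$
and also
$$\sigma(u_0)|_{N_s}\subset F_s,\qquad F'_s\subset\sigma(u_1),\qquad \sigma(u)|_N\subset F_1|_N\subset\sigma(h(u)).$$

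Fix $\varphi\in\Lambda$, and abbreviate $a^j=a_{N_j}(\cdot,\varphi)$ and $b^j=b_{N_j}$. Thus $a^0(\sigma(v))=\sqrt{Q_\varphi^{(N)}(v)}$. By monotonicity and the definition of $E$, for $2\le j\le s$,
$$\begin{aligned}
a^{j-1}(F_{j-1})&\le a^{j-1}(F_j)\le a^j(F_j)+\delta_j,\\
a^j(F'_j)&\le a^{j-1}(F'_j)+\delta_j\le a^{j-1}(F'_{j-1})+\delta_j,\\
b^j(F_j,F'_j)&\le b^{j-1}(F_j,F'_j)+\delta_j\le b^{j-1}(F_{j-1},F'_{j-1})+\delta_j.
\end{aligned}$$
Moreover, $|a^1(F_1)-a^0(F_1)|\le\delta_1$ and $b^1(F_1,F'_1)=0$. Summing over $j$ gives
$$\begin{aligned}
\sqrt{Q_\varphi^{(N)}(h(u))}&\le a^s(\sigma(u_0))+\Delta,\\
a^s(\sigma(u_1))&\le\sqrt{Q_\varphi^{(N)}(u)}+\Delta,\\
b^s(\sigma(u_0),\sigma(u_1))&\le\Delta.
\end{aligned}\tag{6}$$

*Step 4: return to the true distribution.* For $v\in U$, the event
$$A(v)=\{x:\ W(v)\not\subset C_{l,\varphi}(x)\text{ for all }l\}$$
belongs to $\mathcal A$. From (4) and (5),
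$$a^s(\sigma(u_0))^2\le\mu(A(u))\le\mathbf P(A(u))+\eta\le Q_\varphi(u)+(n+2)\eta,$$
$$Q_\varphi(h(u))\le\mathbf P(A(u_1))\le\mu(A(u_1))+\eta\le a^s(\sigma(u_1))^2+(n+3)\eta.$$
Together with (6) and the choice of $\eta$, these inequalities prove (c).

The event
$$B=\{x:\ W(u)\subset C_\lambda(x)\text{ and }W(u_1)\not\subset C_\lambda(x)\text{ for some }\lambda\}$$
also belongs to $\mathcal A$. By (4), the event in (b) is contained in $G(u)\cup B$. Again by (4),
$$\mu(B)\le b^s(\sigma(u_0),\sigma(u_1))^2+\mu(G(u_1)).$$
So the probability in (b) is at most $\Delta^2+(2n+4)\eta\le\delta^2$. ∎

For $a,b\in[0,1]$ we have $|a^2-b^2|\le2|a-b|$. Thus (c) implies
$$P_\varphi(h(u))\ge P_\varphi^{(N)}(u)-2\delta,\qquad P_\varphi^{(N)}(h(u))\ge P_\varphi(u)-2\delta.\tag{7}$$
The sets $C_\lambda(x)$ are convex. Hence (a) and (b) give, for every $v$ on the segment $[u,h(u)]$,
$$P_\varphi^{(N)}(v)\ge P_\varphi^{(N)}(u),\qquad P_\varphi(v)\ge P_\varphi(u)-\delta^2.\tag{8}$$

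**Corollary 1.** *Let Assumption 1 hold. Fix $\varphi$ and $\varepsilon\in(0,1)$, and let $N\ge N_0(\varepsilon/2,k,J)$. With probability at least $\beta$, all of the following assertions hold.*

1. *One continuous map $h$ sends $S_N(\alpha)$ into $S(\alpha-\varepsilon)$ and $S(\alpha)$ into $S_N(\alpha-\varepsilon)$ for all $\alpha$. The map $h\circ h$ is homotopic to each of the inclusions $S_N(\alpha)\subset S_N(\alpha-2\varepsilon)$ and $S(\alpha)\subset S(\alpha-2\varepsilon)$. Hence the level sets are $\varepsilon$-interleaved in every degree.*

2. *Let $\gamma\ge2\varepsilon$. If one of $P_\varphi$, $P_\varphi^{(N)}$ has a $\gamma$-deep local maximizer with value $t$, then the other has a $(\gamma-2\varepsilon)$-deep local maximizer with value in $[t-\varepsilon,t+\varepsilon]$.*

3. *If $P_\varphi$ is quasi-concave, then any $u,v\in U$ are joined by a path on which*
$$P_\varphi^{(N)}\ge\min\{P_\varphi^{(N)}(u),P_\varphi^{(N)}(v)\}-2\varepsilon.$$

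4. *Let $\Gamma$ be any nonempty family of nonempty subsets of $U$ that is closed under taking images by cell maps. Then*
$$\Bigl|\sup_{A\in\Gamma}\inf_{u\in A}P_\varphi^{(N)}(u)-\sup_{A\in\Gamma}\inf_{u\in A}P_\varphi(u)\Bigr|\le\varepsilon.$$

*Proof.* Take $h$ from Theorem 1 with $\Lambda=\{\varphi\}$ and $\delta=\varepsilon/2$. The broken line through $u$, $h(u)$, $h(h(u))$ depends continuously on $u$. By (8), neither function loses more than $2\delta^2\le2\varepsilon$ along it, and $P_\varphi^{(N)}$ loses nothing. Together with (7), this proves assertion 1.

For assertion 2, let $u$ be a $\gamma$-deep local maximizer of one function $F$, with $F(u)=t$. Let $F'$ be the other function. By (7), $F'(h(u))\ge t-\varepsilon$. Let $A$ be the component of $h(u)$ in the compact set $\{F'\ge t-\gamma+\varepsilon\}$. The union of $h(A)$ and the broken line is connected, contains $u$, and lies in $\{F\ge t-\gamma\}$. Hence $F\le t$ on $h(A)$, and $F'\le t+\varepsilon$ on $A$ by (7). A maximizer $v$ of $F'$ on the compact set $A$ therefore has value in $[t-\varepsilon,t+\varepsilon]$. Its component in $\{F'\ge F'(v)-\gamma+2\varepsilon\}$ is contained in $A$, as required.

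For assertion 3, let $t$ be the minimum in the statement. By (7) and quasi-concavity, $P_\varphi\ge t-\varepsilon$ on $[h(u),h(v)]$. On the image of this segment under $h$, we have $P_\varphi^{(N)}\ge t-2\varepsilon$. Attach the broken lines of $u$ and $v$ to this image.

For assertion 4, replace $A$ by $h(A)$ and apply (7) in both directions. ∎

*Remark 1.* Assertion 3 applies when the loss is jointly quasi-convex and $X$ is a log-concave random vector [18]. The sample problem is then still nonconvex. However, a global maximizer can be reached from every strategy without ever losing more than $2\varepsilon$.

*Remark 2.* In assertion 4, the family of singletons gives the optimal value. The family of paths joining two points, both declared to be cells, gives the best reliability that can be maintained during a continuous transition between them.

One can also take $\Gamma=\{K\}$, where $K$ is a polytope all of whose faces, including $K$, are cells. The reason is that every cell map $g$ satisfies $g(K)=K$. Indeed, on the relative boundary of $K$, the map $g$ is homotopic to the identity along segments. If $g(K)$ omitted a relative interior point, radial projection from that point would make the identity of a sphere null-homotopic. So the closed set $g(K)$ contains the relative interior of $K$ and equals $K$.

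Thus minima over polytopes are estimated as well. Example 1, with all faces as cells, shows that the dependence of $N_0$ on $J$ cannot be removed.

### 4.3 Optimality of the Estimate

For $k=J=1$, fixed $\beta$ and large $N$, Corollary 1 gives an error of order $\sqrt{n\ln N/N}$. This order cannot be improved, even if only connected components are compared.

**Theorem 2.** *Fix $n\ge2$. For every large $N$ there is a problem with a convex loss such that the following holds with probability tending to one as $N\to\infty$. The level sets of $P_0$ and $P_0^{(N)}$ are not $\varepsilon$-interleaved in degree $0$ for*
$$\varepsilon=\frac1{12}\sqrt{\frac{n\ln N}{N}}.$$

*Proof.* Let $d=\lfloor n/2\rfloor$ and $m=\lfloor N^{1/4}\rfloor$. Let $U\subset\mathbb R^{2d}\subset\mathbb R^n$ be the product of $d$ regular $m$-gons. Cut off its $m^d$ vertices by open half-spaces, with disjoint caps $U_v$. The loss is the distance to a random convex set of one of two equally likely types.

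- A set of the first type is $U$ with each cap removed independently with probability $1/2$.
- A set of the second type consists of the points whose $j$th planar component equals $p$. Here $j\le d$ and the polygon vertex $p$ are chosen uniformly.

Outside the caps, $P_0\ge1/2$. On the caps, $P_0\le t_0:=1/4+1/(2m)$. Thus $P_0$ takes no values in $(t_0,1/2)$.

Let $M$ be the number of observations of the first type, and let $Y_v$ be the number of those that contain the vertex $v$. Let $M_{j,p}$ count the observations of the second type with label $(j,p)$. By the inequalities of Hoeffding and Bernstein, with probability tending to one,
$$|M-N/2|\le\sqrt N(\ln N)^{1/4},\qquad \max_{j,p}\Bigl|M_{j,p}-\frac N{2dm}\Bigr|\le N^{0.45},\qquad \max_vY_v\le N/3.$$

Given $M$, the $Y_v$ are independent binomial variables with parameters $M$ and $1/2$. We use the binomial tail estimate [19, Sect. VII.6]:
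$$\ln\mathbf P\{Y_v\ge M/2+y\sqrt M/2\}\sim-y^2/2\qquad\text{as }y\to\infty,\ y=o(M^{1/6}).$$
For $y^2=\ln m^d$, this probability is $(m^d)^{-1/2+o(1)}$. So, with probability tending to one, some vertex $v$ attains the threshold.

Put $t=P_0^{(N)}(v)$ for such a vertex. Since $d\ge n/3$, for large $N$ we obtain
$$t-t_0\ge(1-o(1))\sqrt{\frac{d\ln N}{32N}}>\varepsilon,\qquad t\le\frac13+o(1)<\frac12-\varepsilon.$$

A point $u\ne v$ close to $v$ lies in the same sets of the first type as $v$. It lies in a proper subfamily of the $d$ sets of the second type that contain $v$. Hence
$$P_0^{(N)}(u)\le t-\min_{j,p}M_{j,p}/N<t-2\varepsilon.$$
So $v$ is an isolated point of $S_N(t-2\varepsilon)$, and $v\notin S_N(1/2-\varepsilon)$.

Suppose that an $\varepsilon$-interleaving exists. Since $S(t-\varepsilon)=S(1/2)$, the map $H_0(S_N(t))\to H_0(S_N(t-2\varepsilon))$ induced by inclusion factors as
$$H_0(S_N(t))\to H_0(S(1/2))\to H_0(S_N(1/2-\varepsilon))\to H_0(S_N(t-2\varepsilon)).$$
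The last arrow is induced by inclusion, so its image does not contain the class of $v$. This is a contradiction. ∎

### 4.4 Case of a Lipschitz Continuous Probability Function

Let $D$ be the diameter of $U$ in the maximum norm $\|\cdot\|$, and let $r>0$. Divide each edge of the smallest axis-parallel box containing $U$ into $\lceil D/r\rceil$ equal parts. As cells, take $U$ and its nonempty intersections with the small boxes and their faces. There are at most
$$J(r)=(2\lceil D/r\rceil+1)^n+1$$
cells, and every cell map satisfies $\|h(u)-u\|\le r$.

**Theorem 3.** *Let Assumption 1 hold, and let $P_\varphi$ be Lipschitz continuous on $U$ with constant $L>0$ in the maximum norm. Let $\varepsilon\in(0,1)$ and*
$$N\ge N_0\bigl(\varepsilon/8,\ k,\ J(\varepsilon/(2L))\bigr).$$
*Then $\hat U_\varphi^{(N)}\subset U_\varphi^\varepsilon$ with probability at least $\beta$. If $U$ is an axis-parallel box, then on the same event*
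$$\sup_{u\in U}|P_\varphi^{(N)}(u)-P_\varphi(u)|\le\varepsilon.$$

*Proof.* Apply Theorem 1 with $\delta=\varepsilon/8$ and $r=\varepsilon/(2L)$. By (7),
$$P_\varphi^{(N)}(u)\le P_\varphi(h(u))+\varepsilon/4\le P_\varphi(u)+3\varepsilon/4\quad\text{for all }u,\qquad \max_UP_\varphi^{(N)}\ge\alpha^*-\varepsilon/4.$$
The first assertion follows.

If $U$ is a box, then $h$ is onto by Remark 2, applied to each small box. Write any $u$ as $h(v)$. Then
$$P_\varphi^{(N)}(u)\ge P_\varphi(v)-\varepsilon/4\ge P_\varphi(u)-3\varepsilon/4.$$
This proves the second assertion. ∎

*Remark 3.* The sample size in Theorem 3 has order
$$\varepsilon^{-2}\bigl(n\ln(k(2+DL)/\varepsilon)-\ln(1-\beta)\bigr).$$
So, under Assumption 1, an estimate of the kind stated in [4, Theorem 2] is valid. No Lipschitz condition on the loss is needed.

*Remark 4.* Suppose that $-\Phi$ satisfies Assumption 1, as it does for a maximum of $k$ continuous concave losses. Then the results apply to $\mathbf P\{\Phi(u,X)\ge\varphi\}$. By Remark 2, they estimate the maximum of $\mathbf P\{\Phi(u,X)<\varphi\}$ over a polytope. This covers the avoidance of random convex obstacles of arbitrary shape.

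## 5 Estimation of the Sample Size for Quantile Minimization

The inequality $\varphi_\alpha(u)\le\varphi$ is equivalent to $Q_\varphi(u)\le1-\alpha$, and the same holds for the sample functions. Hence Theorem 1 also describes the landscape of the quantile function. Let $\lceil t\rceil_\Lambda$ be the least element of $\Lambda\cup\{+\infty\}$ that is at least $t$. Put
$$\alpha'=\alpha-2\delta\sqrt{1-\alpha}-\delta^2.$$

**Corollary 2.** *On the event of Theorem 1, the following inequalities hold for all $u\in U$, all $v\in[u,h(u)]$, and all $\alpha\in(0,1)$ with $\alpha'>0$:*
$$\varphi_{\alpha'}(h(u))\le\lceil\varphi_\alpha^{(N)}(u)\rceil_\Lambda,\qquad \varphi_{\alpha'}^{(N)}(h(u))\le\lceil\varphi_\alpha(u)\rceil_\Lambda,$$
$$\varphi_\alpha^{(N)}(v)\le\lceil\varphi_\alpha^{(N)}(u)\rceil_\Lambda,\qquad \varphi_{\alpha-\delta^2}(v)\le\lceil\varphi_\alpha(u)\rceil_\Lambda.$$

*Proof.* If the right side is finite, take it as $\varphi$ in Theorem 1(c) or in (8). For the first line, use $1-\alpha'=(\sqrt{1-\alpha}+\delta)^2$. ∎

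One map thus serves all reliability levels, and the number of loss levels enters the sample size only through its logarithm. To make all sample solutions $\varepsilon$-optimal, we fix $\alpha$ and add a regularity condition.

**Assumption 2.** *The function $\varphi_\alpha$ is Lipschitz continuous on $U$ with constant $L>0$ in the maximum norm. There are $c,\tau>0$ such that, for all $u\in U$ and $0<t\le\tau$,*
$$P_{\varphi_\alpha(u)+t}(u)\ge\alpha+ct,\qquad P_{\varphi_\alpha(u)-t}(u)\le\alpha-ct.$$

The last two inequalities hold if each $\Phi(u,X)$ has a density of at least $c$ within distance $\tau$ of its quantile.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le3\tau$. If*
$$N\ge N_0\Bigl(\frac{c\varepsilon}{9\sqrt{1-\alpha}},\ k,\ J\Bigl(\frac{\varepsilon}{3L}\Bigr)\Bigr),$$
*then $\hat V_\alpha^{(N)}\subset V_\alpha^\varepsilon$ with probability at least $\beta$.*

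*Proof.* Put $\varphi=\varphi^*+\varepsilon/3$, $\gamma=c\varepsilon/3$ and $\delta=\gamma/(3\sqrt{1-\alpha})$. Assumption 2 implies $\gamma\le1-\alpha$. Therefore $\delta<1$, and
$$\sqrt{1-\alpha-\gamma}+\delta\le\sqrt{1-\alpha},\qquad (\sqrt{1-\alpha}+\delta)^2\le1-\alpha+\tfrac79\gamma.$$
Take $h$ from Theorem 1 with $\Lambda=\{\varphi\}$ and the cells of Sect. 4.4 for $r=\varepsilon/(3L)$.

Let $u^*$ minimize $\varphi_\alpha$. By Assumption 2, $Q_\varphi(u^*)\le1-\alpha-\gamma$. Then (c) gives $Q_\varphi^{(N)}(h(u^*))\le1-\alpha$. So every $\hat u\in\hat V_\alpha^{(N)}$ satisfies $\varphi_\alpha^{(N)}(\hat u)\le\varphi$, that is, $Q_\varphi^{(N)}(\hat u)\le1-\alpha$.

Applying (c) again, we get $P_\varphi(h(\hat u))>\alpha-\gamma$. By Assumption 2, this forces $\varphi_\alpha(h(\hat u))<\varphi+\varepsilon/3$. Finally,
$$\varphi_\alpha(\hat u)\le\varphi_\alpha(h(\hat u))+Lr<\varphi^*+\varepsilon.\qquad∎$$

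*Remark 5.* Solving the condition of Theorem 4 for $\beta$ bounds the probability of error by
$$J\Bigl(\frac{\varepsilon}{3L}\Bigr)\Bigl(\frac{400k}{\delta^2}\Bigr)^n\exp\Bigl(-\frac{N\delta^2}{200}\Bigr),\qquad \delta=\frac{c\varepsilon}{9\sqrt{1-\alpha}}.$$
This holds for every $N$ and on an infinite strategy set. The bound in [4, Theorem 3] has order $1/N$ and is proved for finite sets and sufficiently large $N$. Thus Assumptions 1 and 2 describe a class of problems of the kind requested in the conclusion of [4].

## 6 Conclusion

For quasi-convex losses and their finite minima, a sample whose size is linear in the dimension reproduces the landscape of the probability function up to a continuous deformation. The same holds for the quantile function, after a small change of the reliability level and rounding of the loss to a finite set of levels. Neither uniform convergence nor regularity of the distribution is required.

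The numerical constants are not optimized. Optimality of the rate is proved for the comparison of level sets of the probability function, with $n\ge2$ fixed and $N$ large. The deformation depends on the unknown distribution, so it serves to compare the two problems and is not an algorithm. It remains open whether a deformation with the same properties can be built from the sample alone.
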